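# A Sharp Sampling Threshold for Evolutionary Policy Iteration on Integer Lattices

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines the sampling requirement of Evolutionary Policy Iteration–Monte Carlo (EPI-MC) on an integer lattice. For finite action sets, Hannah and Powell prescribe $\xi_n$ of order $n^\gamma$ samples in iteration $n$, with $\gamma>2$. We show that the exponent 2, which is unnecessary for a fixed finite problem, is exactly critical on $\mathbb Z^d$. Among nondecreasing unbounded schedules, $\sum_n\xi_n^{-1/2}<\infty$ is necessary and sufficient for convergence on all problems with coercive cost and bounded noise variance. Necessity holds for every population size, every i.i.d. noise law of unit variance, and every translation-invariant mutation law with full support that satisfies a tail condition. For $d\ge2$ the condition admits all radially nonincreasing laws, however heavy their tails. In the counterexamples, unbiased noise drives the elite uphill at the largest possible order of growth. For $d\ge 2$, Gaussian noise and $0<\gamma\le2$, divergence occurs with positive probability even for a power or logarithm of a convex function on the integer points of a polyhedron.

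**Index Terms:** Evolutionary Policy Iteration, Monte Carlo, sampling schedule, ratchet effect, stochastic optimization.

## I. INTRODUCTION

This article proves a lower bound on the sampling schedule of EPI-MC, the algorithm that Hannah and Powell [1] derived from the Evolutionary Policy Iteration of Chang et al. [2]. In iteration $n$, EPI-MC evaluates an elite action and $k$ mutations on $\xi_n$ new outcomes and keeps the action with the lowest average. The convergence theorem of [1] concerns finite action sets and bounded costs. It takes $\xi_n$ of order $n^\gamma$, $\gamma>2$, because its Berry–Esseen argument needs

$$\sum_{n}\xi_n^{-1/2}<\infty. \tag{1}$$

For a fixed problem of that kind, (1) is far from necessary. Hoeffding's inequality shows that $\xi_n/\log n\to\infty$ is enough; see Homem-de-Mello [3] for results of this type. We show that (1) is nevertheless the exact condition on an unbounded lattice.

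The problem we consider is

$$\min_{a\in\mathcal A} f(a),\qquad f(a)=\mathbb E\,R(a,W),\qquad \mathcal A\subseteq\mathbb Z^d .$$

We call $f$ *coercive* if all its sublevel sets are finite. The optimal set $\mathcal A^*$ is then nonempty and is separated from the other actions by a positive gap in cost. There is no uniform distribution on $\mathbb Z^d$, so we model a global mutation as a random displacement of the elite that can reach any point.

Under (1), and with bounded noise variance, EPI-MC converges for every coercive $f$ by a standard summable-error argument. Our contribution is the converse. Fix a nondecreasing unbounded schedule that violates (1), an i.i.d. noise law of unit variance, and a mutation law satisfying the assumptions of Section II. We construct a coercive $f$ on which, with probability arbitrarily close to one, the cost of the elite eventually exceeds a constant times $\sum_{j<n}\xi_j^{-1/2}$. This quantity has order $n^{1-\gamma/2}$ for $\gamma<2$ and $\log n$ for $\gamma=2$. Only $f$ is designed. The mutations may be symmetric and the noise Gaussian, in which case every pairwise comparison favors the better action.

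Earlier work gives sufficient conditions for related methods. Gutjahr and Pflug [4] use the same growth rate as [1] for noisy simulated annealing on finite sets. Andradóttir [5] and Hong and Nelson [6] treat infinite feasible sets with algorithms that accumulate observations. Random search with averaging and acceptance thresholds is studied in [7] and recently in [8], [9]. The last two papers assume that near-optimal points are proposed with probability bounded below.

The closest antecedent of our mechanism is due to Ball, Fink and Bowler [10]. They observe that accepting every apparent improvement under Gaussian noise approximates a thermal acceptance rule but does not exactly satisfy detailed balance. We show that such a failure can sustain motion uphill. The idea that a periodic structure can produce a current is familiar from Brownian ratchets and Parrondo's games [11]. We know of no published proof that (1) is necessary for elitist selection.

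Section II specifies the algorithm and the assumptions. Section III proves the threshold. Section IV gives examples with linear costs, quasiconvex costs and finite action sets. Section V discusses the scope of the results.

## II. EPI-MC ON A LATTICE

Write $|x|$ for the $\ell_1$ norm and $e_1,\dots,e_d$ for the unit vectors. Let $D_0,D_1,\dots$ be independent copies of a random set $D$ of $k\ge1$ distinct nonzero vectors in $\mathbb Z^d$. The elite at the start of iteration $n$ is $Z^n$.

**Algorithm 1: EPI-MC, iteration $n=0,1,\dots$**

1. Form the population $\Lambda(n)=\{Z^n\}\cup\big((Z^n+D_n)\cap\mathcal A\big)$.
2. Draw $\xi_n$ new independent outcomes and average $R(a,\cdot)$ over them for each $a\in\Lambda(n)$.
3. Let $Z^{n+1}$ be the action with the lowest average, breaking ties by a fixed ordering.

Throughout,

$$\sigma_n=\xi_n^{-1/2},\qquad s_n=\sum_{j<n}\sigma_j .$$

We use two assumptions on the mutation law.

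**(A1)** Every set of $k$ nonzero vectors has positive probability.

**(A2)** The function $h(t)=\sup_{|x|\ge t}\mathbb P\{x\in D\}$ satisfies $\sum_{j\ge1}j\,h(j)<\infty$.

To relate these to [1], let each draw be a local step from a finite neighborhood with probability $p<1$, and otherwise a global step from a law $q$ with full support on $\mathbb Z^d\setminus\{0\}$. Draw until $k$ distinct steps appear. Then (A1) holds, and $\mathbb P\{x\in D\}\le Cq(x)$ for some constant $C$. Hence (A2) holds in each of the following cases:

- $q$ has a finite second moment;
- $d=1$, and $q$ is nonincreasing in $|x|$ with a finite first moment;
- $d\ge2$, and $q$ is any nonincreasing function of a norm.

The last case needs no moments, because $q$ is summable and at least $j$ points have $|x|=j$.

Our counterexamples have *additive noise*:

$$R(a,W)=f(a)+W_a,\qquad (W_a)\ \text{i.i.d. with mean }0\text{ and variance }1. \tag{2}$$

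The average in step 2 is then $f(a)+\sigma_n\zeta_{n,a}$. The $\zeta_{n,a}$ are independent, with mean 0 and variance 1. If $\xi_n\to\infty$, their law tends to the standard normal law.

## III. CONVERGENCE AND DIVERGENCE

We confine the elite to a one-dimensional track and study the resulting walk. Lemma 1 finds a periodic cost that moves the walk at nonzero velocity. Lemma 2 is a martingale estimate, and Lemma 3 shows that the motion survives perturbation. Lemma 4 fits the cost to a given schedule. The main theorem follows them.

A *scheme of period $M$* is a random family $(D^i)_{i\in\mathbb Z}$ of subsets of $\mathbb Z\setminus\{0\}$, each with at most $k$ elements, such that $D^{i+M}=D^i$ and

$$\mathbb P\{D^i=\{1\}\}\ge\beta,\qquad \mathbb P\{D^i=\{-1\}\}\ge\beta,\qquad \mathbb P\{j\in D^i\}\le h(|j|). \tag{3}$$

Here $\beta>0$ and $\sum_j jh(j)<\infty$. The largest step $L=\max\{|j|:j\in\bigcup_iD^i\}$, taken to be 0 if all the sets are empty, is integrable.

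Given $F:\mathbb Z\to\mathbb R\cup\{\infty\}$, the *walk* starts where $F$ is finite. It moves from $X_n=i$ to the minimizer of $F(y)+\sigma_n\zeta_{n,y}$ over $y\in\{i\}\cup(i+D^i)$, using an independent copy of the scheme in each iteration. The *Gaussian walk* has $\sigma_n=1$ and standard normal $\zeta_{n,y}$.

We use two tracks $(y_i)_{i\in\mathbb Z}$, each with $D^i=\{j:y_{i+j}-y_i\in D\}$.

- The *line* is $y_i=2ie_1$.
- For $d\ge2$ and $M\ge2$, the *staircase* is $y_{u+jM}=(u+j(M-1))e_1+je_2$, where $0\le u<M$ and $j\in\mathbb Z$. It consists of the integer points of the first coordinate plane with $0\le x_1-(M-1)x_2\le M-1$.

Under (A1) and (A2), both tracks give schemes of period $M$ with $\beta$ and $h$ independent of $M$. The last bound in (3) holds because $|y_{i+j}-y_i|\ge|j|$. For the first two, combine the required step with $k-1$ steps that leave the track. These can be odd multiples of $e_1$ for the line, and $2e_2,\dots,ke_2$ for the staircase.

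If $F$ is finite and has $M$-periodic increments, the Gaussian walk modulo $M$ is an irreducible finite Markov chain. Its *velocity* $v$ is the stationary mean of a step. The Poisson equation

$$\mathbb E_i[X_1+\chi(X_1)]=i+\chi(i)+v,\qquad \chi(0)=0, \tag{4}$$

determines $v$ and a periodic function $\chi$. This linear system is nonsingular for any finite chain with a single recurrent class. Within that family, its solution is a rational, continuous function of the transition probabilities and mean steps.

**Lemma 1.** *There is $M_0=M_0(\beta,h)$ such that every scheme of period $M\ge M_0$ admits an $M$-periodic cost $\varphi:\mathbb Z\to\mathbb R$ with $v(\varphi)\ne0$. The sequence $\varphi(0),\dots,\varphi(M-1)$ can be chosen convex.*

**Proof:** Choose $M_0\ge3$ so that for $M\ge M_0$,

$$\sum_{|x|\ge M-1}(|x|+1)h(|x|)\le\frac\beta2,\qquad \frac{\beta(M-1)}8>2\sum_{j\ge1}jh(j). \tag{5}$$

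Suppose that $v(\varphi)=0$ for every finite periodic $\varphi$.

Let $U_j$ be the set of residue classes $\{0,\dots,j\}$. A periodic cost that is finite exactly on $U_j$ gives an irreducible chain on $U_j$, so (4) applies to it. If $\varphi$ is finite exactly on $U_{j-1}$, let $\varphi_t$ be obtained by giving class $j$ the value $t$.

As $t\to\infty$, the transition probabilities and mean steps for $\varphi_t$ converge, by dominated convergence. In the limit class $j$ is transient, and the chain on $U_{j-1}$ is the chain for $\varphi$. Therefore $v(\varphi_t)\to v(\varphi)$, and the solutions $\chi_t$ of (4) converge to an extension $\chi_\infty$ of the solution $\chi$ for $\varphi$. By downward induction, the velocity vanishes for every periodic cost that is finite exactly on some $U_j$.

We claim that for each $j\le M-1$ there is such a cost on $U_j$ with

$$\varphi(i)>\varphi(i-1),\qquad \chi(i)<\chi(i-1)-\tfrac14\qquad(1\le i\le j). \tag{6}$$

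This is trivial for $j=0$. Suppose that $\varphi$ satisfies it on $U_{j-1}$, and let $\pi$ be the stationary law for $\varphi$. Starting from $i\in U_{j-1}$, let $X^t$ and $X^\infty$ be the winners under $\varphi_t$ and $\varphi$, with the same mutations and noise.

Put $V_t(x)=x+\chi_t(x)$. Equation (4) gives $\mathbb E_iV_t(X^t)=V_t(i)$. Stationarity gives $\sum_i\pi_i(\mathbb E_iV_t(X^\infty)-V_t(i))=v(\varphi)=0$. Hence

$$\sum_{i\in U_{j-1}}\pi_i\,\mathbb E_i\big[V_t(X^t)-V_t(X^\infty)\big]=0. \tag{7}$$

The two winners differ only when a mutation in class $j$ wins. With $\Phi$ the standard normal distribution function, set

$$p_t=\Phi\Big(-\frac{t-\varphi(j-1)}{\sqrt2}\Big)=e^{-t^2/4+O(t)}.$$

Let $\Gamma$ be the event that no mutation of $j-1$ has its class in $U_{j-1}$. Condition on the mutations and consider one of them in class $j$. There are three cases.

- If $i<j-1$, it must beat an elite whose cost is below $\varphi(j-1)$. This has probability $o(p_t)$.
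- If $i=j-1$ and $\Gamma$ fails, it must beat two actions of cost at most $\varphi(j-1)$, and hence their average. The noise in that comparison has variance $3/2$. The probability is at most $e^{-t^2/3+O(t)}=o(p_t)$.
- If $i=j-1$ and $\Gamma$ holds, then $X^\infty=j-1$. The mutation beats the elite with probability $p_t$. Two such mutations both do so with probability $o(p_t)$, by the same variance calculation. It therefore wins with probability $(1+o(1))p_t$.

These estimates are uniform in the mutations, and the integrand in (7) is bounded in absolute value by $2L+O(1)$. Dividing (7) by $\pi_{j-1}p_t$ and letting $t\to\infty$ gives

$$\mathbb E\Big[\mathbf 1_\Gamma\sum_{x\in D^{j-1},\ x\equiv1\ (\mathrm{mod}\ M)}\big(x+\chi_\infty(j)-\chi(j-1)\big)\Big]=0.$$

The expected number of terms is at least $\beta$, because $D^{j-1}=\{1\}$ implies $\Gamma$. Every term with $x\neq1$ has $|x|\ge M-1$. By (5),

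$$|1+\chi_\infty(j)-\chi(j-1)|\le\tfrac12 .$$

Thus $\varphi_t$ satisfies (6) for large $t$, which proves the claim.

Now take $j=M-1$. By (6), $\chi$ is smallest in class $M-1$. From $M-1$ the walk moves to $M$ with probability at least $\beta/2$, since class 0 has lower cost. That move increases $\chi$ by more than $(M-1)/4$. Equation (4) at $i=M-1$ yields

$$0\ge-2\sum_{j\ge1}jh(j)+\frac{\beta(M-1)}8,$$

contradicting (5). So $v$ is not identically zero.

Finally, given the classes of the population members, each winning probability is the Gaussian measure of a polyhedron translated by a linear function of $\varphi$. It is therefore real analytic in $\varphi\in\mathbb R^M$. There are finitely many lists of classes, so the transition probabilities, the mean steps and $v$ are real analytic. Hence $v$ cannot vanish on the nonempty open set of strictly convex sequences. ∎

Reversing the orientation of $\mathbb Z$ preserves (3), so we may assume that $v(\varphi)>0$. By continuity, the cost $\varphi(x)+\eta x$ has positive velocity for some $\eta>0$. We fix its increments

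$$\Delta(x)=\varphi(x+1)-\varphi(x)+\eta .$$

They sum to $\eta M>0$ over each period, so this Gaussian walk travels uphill.

**Lemma 2.** *Let $(Y_j)$ be adapted to $(\mathcal F_j)$, with $|Y_{j+1}-Y_j|\le S_j$. Suppose that each $S_j$ is $\mathcal F_{j+1}$-measurable, independent of $\mathcal F_j$, and distributed as an integrable variable $S$. Let $\epsilon>0$.*

*(a) Put $N_j=\sum_{i<j}(Y_{i+1}-\mathbb E[Y_{i+1}\mid\mathcal F_i])$. For $\theta>0$ there is $w_0$, depending only on $\theta$, $\epsilon$ and the law of $S$, such that with probability at least $1-\epsilon$,*

$$\max(|N_j|,S_j)\le\theta j+w_0\quad\text{for all }j.$$

*(b) For $0<\kappa\le1/2$ there is $w$, depending only on $\kappa$, $\epsilon$ and the law of $S$, with the following property. Put*

$$I_j=\big[(1-\kappa)j/2-w,\ j/2\big].$$

*Suppose that $Y_{j_0}\ge j_0/2$, and that $\mathbb E[Y_{j+1}-Y_j\mid\mathcal F_j]\ge1$ whenever $j\ge j_0$ and $Y_j\in I_j$. Then, with probability at least $1-\epsilon$, $Y_j\ge(1-\kappa)j/2-w$ for all $j\ge j_0$.*

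**Proof:** (a) Choose $c>0$ with $\mathbb E[S;S>c]\le\theta/8$. Split each increment according to whether $S_i\le c$, and center the two parts separately.

By Azuma's inequality [12], the first martingale exceeds $(\theta j+w_0)/2$ in absolute value with probability at most $2\exp\{-(\theta j+w_0)^2/(32c^2j)\}$. The sum of these bounds over $j\ge1$ tends to zero as $w_0\to\infty$. The second martingale is bounded in absolute value by $\sum_{i<j}(S_i\mathbf 1\{S_i>c\}+\theta/8)$, which is eventually at most $\theta j/2$ by the strong law. Also $S_j/j\to0$ almost surely. These facts give (a).

(b) Apply (a) from time $j_0$ with $\theta=\kappa/6$, and set $w=3w_0+1$. On the event in (a), suppose that the bound first fails at $j$. Let $i\in[j_0,j)$ be the last index with $Y_i\ge i/2$. Then $Y_l\in I_l$ for $i<l<j$, so

$$Y_j\ge\frac i2-S_i+(j-i-1)+N_j-N_{i+1}\ge\frac{j-1}2-3(\theta j+w_0)>\frac{(1-\kappa)j}2-w .$$

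This is a contradiction. ∎

Where the schedule changes abruptly, we will keep the walk moving with a downhill slope. Given $K>0$, a *pattern* is a sequence on $\mathbb Z$ that equals $\Delta$ on one of the sets $\{y<jM\}$, $\{y\ge jM\}$ and equals $-K$ on the other, for some $j\in\mathbb Z$. On any finite interval, $\Delta$ itself agrees with a pattern.

**Lemma 3.** *Assume (2) and $\xi_n\to\infty$. There are $K,\delta>0$ and positive integers $m,b,n_1$ such that*

$$\mathbb E[X_{n+m}-X_n\mid X_n=x]\ge1$$

*whenever $F$ is finite on $[x-b,x+b]$ and one of the following holds. In both conditions, $y$ ranges over $[x-b,x+b)$ and $t$ over $[n,n+m)$.*

*(i) $F(y+1)-F(y)\le-K\sigma_t$ for all $y,t$.*

*(ii) $n\ge n_1$, and there is a pattern $\Delta'$ with $\big|(F(y+1)-F(y))/\sigma_t-\Delta'(y)\big|\le\delta$ for all $y,t$.*

**Proof:** Choose $b_0$ and $K$ so that

$$2\,\mathbb E[L;L>b_0]\le\beta/4,\qquad 8(k+1)\,\mathbb EL/K^2\le\beta/4 .$$

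Suppose that the increments within distance $b_0$ of the walk are at most $-K\sigma_t$. The rightmost population member wins if $L\le b_0$ and every member has $|\zeta|<K/2$. Its mean displacement is at least $\beta$, and the winner is always within $2L$ of it. By Chebyshev's inequality, the mean step is at least $\beta/2$. This also applies to the Gaussian walk.

Next consider the Gaussian walk for a pattern with junction at 0. Put $V(x)=x+\chi(x)$ on the $\Delta$ side, where $\chi$ solves (4) for $\Delta$, and $V(x)=x$ on the other side. Since $L$ is integrable, the mean increment of $V$ is bounded everywhere and is at least some $c>0$ outside a finite interval $J$.

Apply Lemma 2(a) to $V(X_n)$, with $\theta=c$, $\epsilon=1/2$ and $S=L+2\max|\chi|$. It shows that a walk started far enough to the right has positive probability of never entering $J$. The walk is irreducible, so it is transient. Its expected number of visits to $J$ is therefore bounded uniformly in the starting point. Hence $\mathbb E_x[X_m-x]\ge cm-O(1)$, uniformly in $x$.

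Up to translation by multiples of $M$ there are only two patterns. We can thus fix $m\ge4/\beta$ so that the Gaussian walk has $\mathbb E_x[X_m-x]\ge2$ for every pattern and every $x$.

Let $S$ be the sum of the copies of $L$ in iterations $n,\dots,n+m-1$. Choose $b>b_0$ with

$$m(\beta/2+\mathbb EL)\,\mathbb P\{S>b-b_0\}\le1,\qquad 2\,\mathbb E[S;S>b]\le\tfrac12 .$$

Under (i), a step has conditional mean at least $\beta/2$ while the walk is within $b-b_0$ of $x$, and at least $-\mathbb EL$ otherwise. The total mean is at least $m\beta/2-1\ge1$.

Under (ii), compare the walk with the Gaussian walk for $\Delta'$, using the same copies of the scheme. The event $\{S>b\}$ contributes at most $1/2$ to the difference of mean displacements. On $\{S\le b\}$, both walks inspect only $[x-b,x+b]$. Up to translation by multiples of $M$, there are then finitely many possibilities for $x$, the restricted pattern and the mutations. For each of them, the law of the path tends to that of the Gaussian walk as $\delta\to0$ and $n\to\infty$. This follows from the central limit theorem, since ties have probability zero in the limit. For small $\delta$ and large $n_1$, this event also contributes at most $1/2$. ∎

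**Lemma 4.** *Fix a scheme of period $M\ge M_0$ and noise as in (2). Let $\xi_n$ be nondecreasing and unbounded, with $\sum_n\sigma_n=\infty$. For every $\epsilon>0$ there are a coercive $F:\mathbb Z\to\mathbb R$ and $c>0$ such that, from $X_0=0$,*

$$\mathbb P\{|X_n|\ge cn\text{ and }F(X_n)\ge c\,s_n\text{ for all large }n\}\ge1-\epsilon .$$

**Proof:** Orient $\mathbb Z$ as above and take the constants of Lemma 3. Put $\rho=\delta/\max(K,\max|\Delta|)$. Choose $0<\kappa\le1/2$ with

$$5\kappa(1+1/\rho)(K+\eta)\le\eta/2, \tag{8}$$

and set $r=1+\kappa$. Take $w$ and $I_j$ from Lemma 2(b), where $S$ is a sum of $m$ independent copies of $L$. Define

$$x_l=M\lfloor r^l\rfloor,\qquad B_l=[x_l,x_{l+1}),\qquad \alpha_l=\sigma_{2mx_l}.$$

Suppose that $x\in I_j$, that $[x-b,x+b]$ meets $B_l$, and that $jm\le t<(j+1)m$. Then

$$x_l-b\le\frac t{2m}\le\frac{x_{l+1}+b+w}{1-\kappa}+\frac12 .$$

Since $1/(1-\kappa)<r^2$, there is $l_0\ge2$ such that for $l\ge l_0$ these inequalities imply

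$$n_1\le2mx_{l-1}\le t\le2mx_{l+3},\qquad\text{and hence}\qquad \alpha_{l+3}\le\sigma_t\le\alpha_{l-1}. \tag{9}$$

Increase $l_0$ so that $x_{l+1}-x_l>2b$ for all $l\ge l_0$.

Call $l>l_0$ *good* if $\alpha_{l-2}\le(1+\rho)\alpha_{l+3}$. Call every other $l\ge l_0$ *bad*. Set $F(0)=0$ and

$$F(y+1)-F(y)=\begin{cases}-K\sigma_0,& y<x_{l_0},\\ \alpha_{l-1}\Delta(y),& y\in B_l,\ l\text{ good},\\ -K\alpha_{l-1},& y\in B_l,\ l\text{ bad}.\end{cases}$$

We first show that the walk escapes. Let $x\in I_j$ and $n=jm$. If $[x-b,x+b]$ meets no good block, then (9) and $\sigma_t\le\sigma_0$ give condition (i) of Lemma 3.

If the interval meets a good block $B_l$, it lies in the union of $B_l$ and one adjacent block. Its increments are those of a pattern, multiplied by factors among $\alpha_{l-2},\alpha_{l-1},\alpha_l$. These factors and the relevant $\sigma_t$ all lie in $[\alpha_{l+3},\alpha_{l-2}]$. Their ratios are therefore within $\rho$ of 1, and condition (ii) holds.

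Lemma 2(b) now applies to $Y_j=X_{jm}$. Since $S_j/j\to0$ almost surely,

$$\mathbb P\{X_n\ge n/(5m)\text{ for all large }n\}\ge1-\epsilon. \tag{10}$$

It remains to show that the gains on good blocks outweigh the losses on bad ones. Put $T_N=\sum_{l=l_0}^Nr^l\alpha_{l-1}$. Because $\sigma_n$ is nonincreasing,

$$s_{2mx_{N+1}}\le O(1)+\sum_{l=l_0}^N2m(x_{l+1}-x_l)\alpha_l=O(T_N). \tag{11}$$

In particular $T_N\to\infty$. A bad $l>l_0$ satisfies $\alpha_{l-1}\le(1+1/\rho)(\alpha_{l-2}-\alpha_{l+3})$. Shifting indices gives

$$\begin{aligned}\sum_{l\le N,\ l\text{ bad}}r^l\alpha_{l-1}&\le(1+1/\rho)\sum_{l=l_0}^Nr^l(\alpha_{l-2}-\alpha_{l+3})+O(1)\\&\le(1+1/\rho)(r-r^{-4})\,T_N+O(1).\end{aligned}$$

Here $r-r^{-4}\le5\kappa$. Each block consists of whole periods and has length $(1+o(1))M\kappa r^l$. By (8),

$$F(x_{N+1})\ge\big(M\kappa\eta/2-o(1)\big)T_N .$$

Within a block, $F$ is at least the smaller endpoint value minus a fixed constant. Also $2mx_N\ge x_{N+1}$ for large $N$. Together with (11), this gives $F(x)\ge c's_x$ for some $c'>0$ and all large $x$.

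As $x\to-\infty$ we have $F(x)\to\infty$ by construction, so $F$ is coercive. Finally, $s_{\lceil n/(5m)\rceil}\ge s_n/(5m)$ by monotonicity of $\sigma_n$, and (10) completes the proof. ∎

We are ready for the main result.

**Theorem 1.** *Fix $d\ge1$, $k\ge1$ and a mutation law satisfying (A1).*

*(a) Let $f$ be coercive on $\mathcal A\subseteq\mathbb Z^d$, with $\operatorname{Var}R(a,W)\le1$ for all $a$. For every schedule and initial action,*

$$\mathbb E\max_{j\le n}f(Z^j)\le f(Z^0)+2\sqrt{k+1}\,s_n. \tag{12}$$

*If (1) holds, then almost surely $Z^n\in\mathcal A^*$ for all large $n$.*

*(b) Assume also (A2), and fix any noise law as in (2). Let $\xi_n$ be nondecreasing and unbounded, and suppose that (1) fails. For every $\epsilon>0$ there are a coercive $f:\mathbb Z^d\to\mathbb R$ and $c>0$ such that, from $Z^0=0$,*

$$\mathbb P\{f(Z^n)\ge c\,s_n\text{ for all large }n\}\ge1-\epsilon .$$

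*In particular, $\limsup_n\mathbb P\{Z^n\in\mathcal A^*\}\le\epsilon$.*

**Proof:** (a) Let $E_n$ be the largest absolute estimation error in $\Lambda(n)$. Then $\mathbb EE_n^2\le(k+1)\sigma_n^2$, and

$$f(Z^{n+1})\le\min_{a\in\Lambda(n)}f(a)+2E_n\le f(Z^n)+2E_n. \tag{13}$$

This gives (12). Under (1), $\sum_nE_n<\infty$ almost surely. The sequence $f(Z^n)-2\sum_{j<n}E_j$ is then nonincreasing and bounded below, so $f(Z^n)$ converges. By coercivity, the path visits only finitely many actions.

Fix $a^*\in\mathcal A^*$. By (A1), the conditional probabilities that $a^*\in\Lambda(n)$ are bounded away from zero along almost every path. Lévy's extension of the Borel–Cantelli lemma [12] states that, almost surely, adapted events occur infinitely often exactly when their conditional probabilities have infinite sum. Hence $a^*\in\Lambda(n)$ infinitely often, and (13) identifies the limit as $f(a^*)$. Since only finitely many costs occur, $Z^n$ is eventually optimal.

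(b) Apply Lemma 4 to the line, with $\epsilon/2$ in place of $\epsilon$, and set $f(2ie_1)=F(i)$. Consider an auxiliary run in which every other action has infinite cost. Let $\Omega_0$ be the event in Lemma 4 for this run.

Fix $a$ off the line. On $\Omega_0$, the conditional probability of proposing $a$ in iteration $n$ is eventually at most $h(cn-|a|)$, which is summable. By Lévy's lemma, $a$ is proposed only finitely often, almost surely on $\Omega_0$.

Let $H_a$ be the supremum, over the iterations in which $a$ is proposed, of

$$f(Z^n)+\sigma_n\zeta_{n,Z^n}-\sigma_n\zeta_{n,a}.$$

Then $H_a<\infty$ almost surely on $\Omega_0$. Enumerate the actions off the line as $a_1,a_2,\dots$ and choose finite values $f(a_i)\ge i$ with

$$\mathbb P\big(\Omega_0\cap\{H_{a_i}\ge f(a_i)\}\big)\le\epsilon\,2^{-i-1}.$$

The resulting $f$ is coercive. With probability at least $1-\epsilon$, the event $\Omega_0$ occurs and $f(a_i)>H_{a_i}$ for every $i$. Run EPI-MC on $f$ with the mutations and noise of the auxiliary run. On this event every proposal off the line loses to the elite, so the two runs agree by induction. ∎

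By (12), the order $s_n$ in part (b) cannot be increased. Nor can $\epsilon$ be replaced by zero in general. With Gaussian noise and $\xi_n/\log n\to\infty$, the probabilities of leaving $\mathcal A^*$ are summable, and the elite has positive probability of entering $\mathcal A^*$ and remaining there.

## IV. EXAMPLES

The mechanism can be seen in an integer linear program. Consider

$$\min\ x_1-4x_2\quad\text{subject to}\quad 0\le x_1-5x_2\le5,\quad x_2\ge0,\quad x\in\mathbb Z^2 .$$

The origin is the unique optimum. Use one uniformly chosen nearest-neighbor mutation, standard Gaussian noise and $\xi_n=1$. The feasible points form a path on which the cost repeatedly rises by 1 five times and then falls by 4.

The elite is a birth-and-death chain on this path. Over one period, the product of the ratios of forward to backward transition probabilities is

$$\left(\frac{\Phi(-1/\sqrt2)}{\Phi(1/\sqrt2)}\right)^{5}\frac{\Phi(4/\sqrt2)}{\Phi(-4/\sqrt2)}\approx\frac{426.6}{320.6}>1 .$$

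The chain is therefore transient, and its cost tends to infinity almost surely. One fall of 4 outweighs five rises of 1 in these odds, although each period raises the cost.

A similar convex structure is possible with global mutation, any population size and growing samples.

**Theorem 2.** *Let $d\ge2$ and assume (A1) and (A2). Let the noise in (2) be Gaussian, and let $\xi_n/n^\gamma\to1$ with $0<\gamma\le2$. There are a polyhedron $Q$, a convex piecewise linear function $g\ge1$ on $Q$ with bounded sublevel sets, and constants $C,c>0$ with the following property. For*

$$\mathcal A=Q\cap\mathbb Z^d,\qquad f=\begin{cases}C\,g^{1-\gamma/2},&\gamma<2,\\ C\log g,&\gamma=2,\end{cases}$$

*and for every initial action, there is positive probability that $f(Z^n)\ge c\,s_n$ for all large $n$.*

**Proof:** Apply Lemma 1 to a staircase of period $M\ge M_0$, choosing $\varphi(0),\dots,\varphi(M-1)$ convex. Let $\hat\varphi$ be the piecewise linear interpolation of this sequence. Put

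$$u(x)=x_1-(M-1)x_2,\qquad \iota(x)=\pm(x_1+x_2),$$

where the sign is that of $v(\varphi)$. On the staircase, $\iota$ is the index in the orientation that makes the velocity positive. Take $\eta$ and $\Delta$ as after Lemma 1, and take the constants of Lemma 3. Define

$$Q=\{x:0\le u(x)\le M-1,\ \iota(x)\ge0,\ x_3=\dots=x_d=0\},$$

$$g(x)=\hat\varphi(u(x))+\eta\,\iota(x)+C_0,$$

with $C_0$ chosen so that $g\ge1$. This function is convex and has bounded sublevel sets in $Q$. The set $\mathcal A$ is the half of the staircase with nonnegative index.

Let $G$ be the multiple of $z^{1-\gamma/2}$, or of $\log z$ if $\gamma=2$, with $G'(z)=(2mz/\eta)^{-\gamma/2}$. Set $f=G\circ g$, and write $F(y)$ for its value at index $y$. By the mean value theorem, as $y\to\infty$,

$$F(y+1)-F(y)=(1+o(1))(2my)^{-\gamma/2}\Delta(y).$$

For $\kappa\in(0,1/2]$, take the intervals $I_j$ of Lemma 2(b) with $\epsilon=1/2$ and $S$ a sum of $m$ independent copies of $L$. If $x\in I_j$, $|y-x|\le b$ and $jm\le t<(j+1)m$, then

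$$1-\kappa-o(1)\le 2my/t\le1+o(1)\qquad(j\to\infty).$$

For small enough $\kappa$, condition (ii) of Lemma 3 therefore holds for all $x\in I_j$ and $n=jm$, once $j$ is at least some $j_0$.

From any initial action, the first $j_0m$ steps all equal $+1$ with positive probability. Conditional on this event, Lemma 2(b) gives $X_n\ge n/(5m)$ for all large $n$ with probability at least $1/2$. Then $f(Z^n)\ge G(\eta n/(5m)-O(1))$, which has the same order as $s_n$. ∎

For example, with $\xi_n\sim n$, EPI-MC can diverge on the square root of a convex function.

The threshold also has a meaning in the setting of [1], with finite action sets, bounded costs and uniform global mutation. Let $\mathcal A=\{-N,\dots,N\}$ and $Z^0=0$. Each of $k$ mutations is a uniformly chosen neighbor of the elite with probability $p\in(0,1)$, and otherwise a uniform point of $\mathcal A$. Repeated actions are discarded. Let the noise in (2) be uniform on $\{-1,1\}$. For $H>0$ define

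$$P(H)=\sup_{N,\,f}\ \mathbb P\{f(Z^n)\ge f(Z^0)+H\text{ for some }n\}.$$

**Corollary 1.** *Let $\xi_n$ be nondecreasing and unbounded. If (1) holds, then $P(H)\le2\sqrt{k+1}\,\sum_n\sigma_n/H$. If (1) fails, then $P(H)=1$ for every $H$.*

**Proof:** The first statement follows from (13) and Markov's inequality.

For the second, the local steps alone form a scheme of any period, with $\beta=(p/2)^k$ and $h(j)=0$ for $j>1$. Given $\epsilon>0$, Lemma 4 provides $F$ with $F(0)=0$ and an $n$ with $\mathbb P\{F(X_n)\ge H\}\ge1-2\epsilon$. For $N>n$, let $f=F$ on $[-n,n]$ and $f=3+\max_{[-n,n]}F$ elsewhere. An action outside $[-n,n]$ cannot beat one inside it.

If $N$ is large, then with probability at least $1-\epsilon$ no global mutation in the first $n$ iterations falls in $[-n,n]$. On that event $Z^n=X_n$ under the natural coupling. Thus $P(H)\ge1-3\epsilon$. ∎

## V. DISCUSSION

We have shown that, among nondecreasing unbounded schedules, the summability condition in [1] is the exact condition for two properties of EPI-MC. It characterizes convergence for all coercive lattice problems with bounded variance, under (A1) and (A2). On finite action sets, it characterizes whether the deterioration of the elite can be bounded in probability independently of the problem. In neither statement can $\gamma>2$ be weakened to $\gamma\ge2$.

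The lattice counterexamples use two features of the algorithm: it accepts any apparent improvement, and it centers mutations at the elite. They do not apply to methods with suitable acceptance thresholds, or to methods that propose the optimum with probability bounded below from every state, such as those of [8], [9]. We have not determined the threshold when (A2) fails. Among radially nonincreasing mutation laws, this leaves only one-dimensional steps with infinite mean.
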